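# Exponentially Small Solution Sets in Stochastic Optimization and Generalized *M*-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sampled generalized equation in $\mathbb R^n$ with Lipschitz summands, a strongly monotone mean and a maximal monotone set-valued part. If the Lipschitz modulus is square integrable, then almost surely, for all large sample sizes $\nu$, the solutions in a bounded region lie within $e^{-\kappa\nu}$ of one another. This cannot be improved to uniqueness, even for convex and twice differentiable losses. We determine the best guaranteed exponent $\kappa$ up to absolute constants. It has order $1/(n\Lambda^2)$ when $\Lambda\ge2$ bounds the ratio of the Lipschitz and monotonicity moduli in $L^2$, and order $(\log\Lambda)/(n\Lambda^2)$ when it bounds that ratio uniformly.

**Keywords:** stochastic programs, generalized equations, multiple solutions, strong monotonicity, relative entropy.

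## 1. Introduction

A generalized $M$-estimate is a point of the random set

$$S^\nu=\{x\in D\mid 0\in E^\nu g(x)+N(x)\},\qquad E^\nu g(x)=\frac1\nu\sum_{i=1}^\nu g(x,\xi_i).\tag{1.1}$$

Here the $\xi_i$ are i.i.d., $N$ is maximal monotone, and $D\subset\mathbb R^n$ is a bounded neighborhood of the solution $x^*$ of $0\in Eg(x)+N(x)$. King [10] assumes that $Eg$ is strongly monotone with modulus $\delta$, and that $g(\cdot,\xi)$ is Lipschitz with a square integrable modulus $a(\xi)$. Under a further condition on contingent derivatives, he shows that all selections from $S^\nu$ have the same asymptotic distribution.

His Proposition 3.1 asserts more: the solution should be unique whenever $E^\nu g$ is uniformly close to $Eg$. That assertion is incorrect, because a function that is small in the sup norm need not be a contraction. For instance, $x-\max(-t,\min(x,t))$ is within $t$ of the identity and vanishes on $[-t,t]$. The limit theorem is unaffected, since existence is all it needs and Brouwer's theorem provides it. But sample averages are very special perturbations, and one may ask how much of the uniqueness claim holds for them.

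We answer this question. Under the assumptions on $a$, $Eg$ and $N$, and with no differentiability,

$$\operatorname{diam}S^\nu\le e^{-\kappa\nu}\quad\text{for all large }\nu,\text{ almost surely.}\tag{1.2}$$

For $\Lambda\ge2$, the best $\kappa$ that can be guaranteed is, up to absolute constants,

$$\frac1{n\Lambda^2}\quad\text{if }\|a\|_2\le\Lambda\delta,\qquad\qquad\frac{\log\Lambda}{n\Lambda^2}\quad\text{if }\|a\|_\infty\le\Lambda\delta.\tag{1.3}$$

Once $\Lambda$ exceeds an absolute constant, $S^\nu$ can be a copy of any prescribed nonempty compact set at this scale. There are also convex losses, with Hessians between $0$ and $2I$ and mean $\frac12|x|^2$, whose sample minimizers almost surely fill a ball for every large $\nu$.

Earlier work falls into three groups. The first proves uniqueness from stronger hypotheses, such as continuous derivatives (Foutz [7]) or a one-sided matrix bound on increments (Gauss and Nagler [8]). The second locates the solutions up to a remainder measured in powers of $\nu$; see King and Rockafellar [11], Shapiro [13], and Davis, Drusvyatskiy and Jiang [4]. The third, and the closest, is the work of Tian and Royset [14]. They show that a sample average of Lipschitz functions can have the wrong slope on an exponentially short interval somewhere in its domain. For a strongly monotone equation such an interval matters only if the solution falls in it, and arranging this is the main difficulty in our examples. To our knowledge neither (1.2) nor the examples have appeared before.

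Several ideas are borrowed. Bounding overfitting by description length is standard in adaptive data analysis [6]. Recovering a sample from precise averages, and storing it in the iterate of an algorithm, are devices of [1] and [12]. The logarithm in (1.3) lies beyond the description length bound. It arises because the solution depends on the data through sums. In this it resembles Ancheta's theorem [2] that linear encoders are inefficient for lossy compression. Our use of block sums was suggested by the maximal correlation inequality of Dembo, Kagan and Shepp [5].

Section 2 proves the entropy estimate behind the logarithm. Section 3 builds a function whose sample minimizer records a histogram of the data. The main theorems are in Section 4, and a coupling inequality is proved in the Appendix. The standard concentration and entropy inequalities that we use can be found in [3].

## 2. Overfitting by Sample Sums

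In this section $(\Xi,P)$ is a finite probability space without null points. A *test* is a function $\sigma:\Xi\to[-1,1]$ with mean zero. For $\omega\in\Xi^\nu$ we write $E^\nu\sigma=\nu^{-1}\sum_i\sigma(\omega_i)$.

By Hoeffding's inequality, a list of $\exp(c\nu\varepsilon^2)$ tests with $c<1/2$ is unlikely to contain one with $E^\nu\sigma\ge\varepsilon$. We shall gain a factor $\log(1/\varepsilon)$ in this exponent when the test is selected, almost unambiguously, by the value of a sum.

Let $H(\gamma|\mu)$ denote relative entropy. For a random element $X$ of $\Xi^k$ and a finitely valued $Y$, put
$$\mathcal H(X\mid Y)=E\,H\big(\operatorname{law}(X\mid Y)\,\big|\,P^k\big).$$
This quantity is nonnegative and does not decrease when $Y$ is refined. It satisfies the chain rule $\mathcal H(X,X'\mid Y)=\mathcal H(X\mid Y)+\mathcal H(X'\mid X,Y)$.

The first result says that laws which lean in a common direction can be coupled so as to save entropy against a fixed reference measure.

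**Proposition 2.1.** *Let $b\ge1$ be an integer and $0<\eta\le2^{-b-1}$. There is a probability $\mu^{b,\eta}$ on $\Xi^b$ with the following property. Let $f_1,\dots,f_b$ be probability densities with respect to $P$, let $\sigma$ be a test, and let $0<s\le b^{-1/2}$. Put*
$$\Theta=\sum_j\int f_j\log f_j\,dP,\qquad\tau=\sum_j\int\sigma f_j\,dP.$$
*Then some probability $\gamma$ on $\Xi^b$ with marginals $f_jP$ satisfies*
$$H(\gamma|\mu^{b,\eta})\le\Theta+\eta\Big[41\Theta-\frac{4s\tau-3s^2}{64}\Big]+b\,4^{b+1}\eta^2.\tag{2.1}$$

The proof is in the Appendix.

A *certificate* $\alpha$ consists of a function $\varphi_\alpha:\Xi\to\mathbb R^n$, a point $t_\alpha\in\mathbb R^n$, a set $\mathcal T_\alpha$ of at most $\nu^2$ tests, and a test $\sigma_\alpha\in\mathcal T_\alpha$. Given $\varepsilon$, it defines two subsets of $\Xi^\nu$:
$$A_\alpha=\Big\{\sum_i\varphi_\alpha(\omega_i)=t_\alpha,\ \ \max_{\sigma\in\mathcal T_\alpha}E^\nu\sigma\le5\varepsilon,\ \ E^\nu\sigma_\alpha\ge\varepsilon\Big\},$$
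$$A'_\alpha=\Big\{\sum_i\varphi_\alpha(\omega_i)=t_\alpha,\ \ \max_{\sigma\in\mathcal T_\alpha}E^\nu\sigma\le6\varepsilon\Big\}.$$

**Theorem 2.2.** *Let $0<\varepsilon<1$ and $\kappa(\varepsilon)=10^{-5}\varepsilon^2\log(1/\varepsilon)$. Consider a family of at most $e^{\kappa(\varepsilon)\nu}$ certificates such that every $\omega\in\Xi^\nu$ lies in at most $\nu^2$ of the sets $A'_\alpha$. Then*
$$P^\nu\Big(\bigcup_\alpha A_\alpha\Big)\le e^{-c'\nu}\qquad(\nu\ge\nu_0),$$
*where $c'>0$ and $\nu_0$ depend only on $\varepsilon$.*

**Proof.** Put
$$\ell_0=\lfloor\tfrac23\log_2(1/\varepsilon)\rfloor,\qquad b_0=2^{\ell_0},\qquad\eta=\varepsilon^24^{-b_0}/2048.$$
Let $k_0$ be the largest multiple of $2b_0$ not exceeding $\nu$, and let $k_\ell=2^{-\ell}k_0$. We may assume $k_0\ge\nu/2$.

For $0\le\ell\le\ell_0$, arrange the first $k_0$ indices in $b=2^\ell$ columns of length $k_\ell$. The remaining indices form an extra block. Define a probability $\mu_\ell$ on $\Xi^\nu$ by giving each of the first $k_\ell/2$ rows the law $\mu^{b,\eta}$ and every other entry the law $P$, all independently. These measures do not depend on $\alpha$.

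We claim that if $P^\nu(A_\alpha)\ge e^{-2\kappa(\varepsilon)\nu}$, then for some $\ell$,
$$\mu_\ell(A'_\alpha)\ge\exp(\eta\varepsilon^2\nu/1024-1)\,P^\nu(A_\alpha).\tag{2.2}$$
The theorem follows, since $\sum_\alpha\mu_\ell(A'_\alpha)\le\nu^2$ and hence
$$\sum_\alpha P^\nu(A_\alpha)\le e^{-\kappa(\varepsilon)\nu}+(\ell_0+1)\nu^2\exp(1-\eta\varepsilon^2\nu/1024).$$

To prove (2.2), let $\omega$ have the exchangeable law $\pi=P^\nu(\cdot\mid A_\alpha)$. Put $H_0=H(\pi|P^\nu)=-\log P^\nu(A_\alpha)$.

*Step 1: choice of $\ell$.* Let $T_k=\sum_{i\le k}\varphi_\alpha(\omega_i)$ and $I(k)=\mathcal H(\omega_1,\dots,\omega_k\mid T_k)$, with $I(0)=0$. Since $T_\nu$ is constant, $I(\nu)=H_0$.

For $m<k$, the variables $T_k,\omega_1,\dots,\omega_m$ determine the sum over positions $m+1,\dots,k$. The chain rule and exchangeability therefore give
$$I(k)\ge\mathcal H(\omega_1,\dots,\omega_m\mid T_k)+I(k-m).$$
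In particular $I(k_0)\le H_0$. Take $k=k_\ell$ and $m=k_\ell/2$, and sum over $0\le\ell\le\ell_0$. For some $\ell$, with $k=k_\ell$, we obtain
$$G:=\mathcal H(\omega_1,\dots,\omega_{k/2}\mid T_k)\le\frac{H_0}{\ell_0+1}\le4\cdot10^{-5}\nu\varepsilon^2.\tag{2.3}$$
Fix this $\ell$, and put $b=2^\ell$ and $s=b\varepsilon$. The choice of $\ell_0$ gives $s\le b^{-1/2}$.

Let $\mathbf T=(T^0,T^1,\dots,T^b)$ list the sums of $\varphi_\alpha$ over the extra block and the $b$ columns. Let $\operatorname{Ent}\mathbf T$ be its Shannon entropy. Since $\mathbf T$ is a function of $\omega$, the chain rule yields
$$H_0+\operatorname{Ent}\mathbf T=\mathcal H(\omega\mid\mathbf T)\ge I(\nu-k_0)+bI(k).\tag{2.4}$$

*Step 2: recoupling the columns.* Let $f_{j,i}$ be the conditional density under $\pi$ of entry $i$ of column $j$, given $T^j$ and the earlier entries of that column. Define a new law $\tilde\pi$ as follows.

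- Draw $\mathbf T$ from its law under $\pi$.
- Draw the extra block from its conditional law given $T^0$.
- Draw the rows in order. For $i\le k/2$ use the coupling of $f_{1,i},\dots,f_{b,i}$ from Proposition 2.1, with the test $\sigma_\alpha$. For $i>k/2$ use the product coupling.

Given everything drawn so far, the next entry of column $j$ has density $f_{j,i}$. Thus, given $\mathbf T$, column $j$ has its $\pi$-conditional law given $T^j$. It follows that the block sums of the new sample are $\mathbf T$, and that each column has the same law under $\tilde\pi$ as under $\pi$.

Let $\Theta_i,\tau_i$ be the quantities of Proposition 2.1 for row $i$. Each is a sum of terms that depend on a single column, so
$$\sum_{i\le k}E\Theta_i=bI(k),\qquad\sum_{i\le k/2}E\Theta_i=bG,\qquad E\tau_i=b\,E_\pi\sigma_\alpha(\omega_1)\ge s.$$
Apply the chain rule conditionally on $\mathbf T$, and then (2.1), (2.4) and (2.3):
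$$\begin{aligned}
H(\tilde\pi|\mu_\ell)&\le-\operatorname{Ent}\mathbf T+I(\nu-k_0)+bI(k)+\eta\Big[41bG-\frac{ks^2}{128}\Big]+2\cdot4^bk_0\eta^2\\
&\le H_0-\eta b\Big[\frac{k_0\varepsilon^2}{128}-41G\Big]+2\cdot4^b\nu\eta^2\\
&\le H_0-\frac{\eta\varepsilon^2\nu}{512}+\frac{\eta\varepsilon^2\nu}{1024}.
\end{aligned}\tag{2.5}$$

*Step 3: the new sample still satisfies the certificate.* Its total sum is $t_\alpha$. Under $\pi$, a column is distributed as a sample without replacement from $\omega$. By Hoeffding's inequality for such samples [9], a given $\sigma\in\mathcal T_\alpha$ has column mean above $5.5\varepsilon$ with probability at most $e^{-k\varepsilon^2/8}$. The same bound holds under $\tilde\pi$. The extra block has bounded size, so for large $\nu$,
$$\tilde\pi(A'_\alpha)\ge1-b\nu^2e^{-k\varepsilon^2/8}\ge1-\nu^{-2}.$$

Finally, the data processing inequality gives
$$H(\tilde\pi|\mu_\ell)\ge\tilde\pi(A'_\alpha)\log\frac1{\mu_\ell(A'_\alpha)}-\log2.$$
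Together with (2.5) and $H_0\le\nu$, this proves (2.2). □

## 3. Encoding the Sample in the Solution

We now construct a well-conditioned objective whose sample minimizer identifies both the sample size and a histogram of the sample. One function must serve all $\nu$ at once. We write $B(c,r)$ for the closed Euclidean ball.

Fix $p\in(0,1]$ and $\lambda\ge1$, and put $m(\nu)=\lceil p\nu/\lambda\rceil$. Divide $[0,p)$ into $2m(\nu)$ equal intervals, called the *$\nu$-cells*. The *histogram* of $\nu$ numbers is the vector $k\in\mathbb Z_+^{2m(\nu)}$ of their counts in these cells.

**Proposition 3.1.** *There are a probability space $(\Xi,P)$ carrying a variable $U$ uniform on $[0,1)$, a measurable function $f^0:\mathbb R^n\times\Xi\to\mathbb R$, and countably many disjoint "terminal" balls, each labelled by a pair $(\nu,k)$, with the following properties.*

*(i) $Ef^0(x)=\frac12|x|^2$, and $\nabla f^0(0,\xi)$ is bounded with nonsingular covariance. Each $f^0(\cdot,\xi)$ is twice differentiable everywhere and $C^\infty$ off $0$. Moreover $\|\nabla^2f^0-I\|\le\frac12$ everywhere, and $\nabla^2f^0=I$ on terminal balls.*

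*(ii) The terminal balls avoid $0$, and all but finitely many lie in any given neighborhood of $0$. Their radii are $o(|c|)$ as their centers $c$ tend to $0$.*

*(iii) Almost surely, for all large $\nu$, there is a terminal ball $B(c,r)$ on which $E^\nu\nabla f^0(x)=x-c$. Its label consists of $\nu$ and the histogram of $U(\xi_1),\dots,U(\xi_\nu)$, and*
$$r\ge\exp\Big(-\frac{10\,p\log(1+\lambda)}{n\lambda}\,\nu\Big).\tag{3.1}$$

**Proof.** Let $\xi=(\beta,(\zeta_j)_{j\ge1},U)$ have independent components. The $\zeta_j$ are fair bits, and $\beta\in\{0,1\}^n$ has independent coordinates with mean $2^{-1/2}$. Start from the function
$$\tfrac12|x|^2-x\cdot(\beta-E\beta),\tag{3.2}$$
whose sample minimizer is $E^\nu\beta-E\beta$.

*Initial balls.* Consider the rational vectors $v\in[0,1]^n$ whose least common denominator $q$ satisfies $|v-E\beta|_\infty\le q^{-1/3}$. To each attach the ball with center $c=v-E\beta$ and radius $q^{-7}/2048$. Since $|2j^2-q^2|\ge1$ for integers $j$,
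$$1/(4q^2)\le|c|_\infty\le q^{-1/3}.\tag{3.3}$$

Take distinct centers $c,c'$ with denominators $q\le q'$. If $|c'|_\infty\le1/(8q^2)$, their distance is at least $1/(8q^2)$. Otherwise $q'\le512q^6$, and their distance is at least $1/(qq')\ge q^{-7}/512$. So the initial balls are disjoint, and by (3.3) they have the properties in (ii).

Almost surely $|E^\nu\beta-E\beta|_\infty\le\nu^{-1/3}$ for large $\nu$. The sample minimizer of (3.2) is then an initial center, and by (3.3) its denominator satisfies
$$q\le\nu\le64q^6.\tag{3.4}$$

*Refining a ball.* Suppose we are given a ball $B(c,r)$, a measurable $Y:\Xi\to\{0,1\}^m$, and a finite set $V\subset[0,1]^m$ that is $\gamma$-separated in the maximum norm, where $\gamma\le1$. There is a matrix $M\in[0,1]^{n\times m}$ with
$$|Mv-Mv'|\ge d:=\tfrac12\gamma|V|^{-2/n}\qquad(v\ne v'\text{ in }V).$$
Indeed, if the entries of $M$ are independent and uniform, the coordinates of $M(v-v')$ are independent with densities at most $1/\gamma$. A given pair then fails with probability at most $(2d/\gamma)^n=|V|^{-2}$.

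Put $W(v)=M(v-EY)/(m\sqrt n)$, so that $|W|\le1$ on $[0,1]^m$. Fix a smooth radial function $\chi$, with a profile independent of $n$, that equals $1$ on $B(0,\frac12)$ and is supported in the open unit ball. Subtract from the objective the term
$$\theta r\,\chi\Big(\frac{x-c}r\Big)\,(x-c)\cdot W(Y(\xi)).\tag{3.5}$$
Here $\theta\le\frac14$ is an absolute constant, small enough that the Hessian of (3.5) has norm at most $\frac12$. This term has mean zero and is affine on $B(c,r/2)$.

The *children* of $B(c,r)$ are the balls
$$B\Big(c+\theta rW(v),\ \frac{\theta rd}{3m\sqrt n}\Big),\qquad v\in V.$$
They are disjoint and lie in $B(c,r/2)$. Suppose the sample gradient was $x-c$ on the parent, and $E^\nu Y=v\in V$. Then on the child indexed by $v$, the new sample gradient is $x$ minus the center of that child.

*Recording the sample size.* Refine each initial ball with $Y=(\zeta_1,\dots,\zeta_m)$, where $m=\lceil\sqrt q\rceil$. Put $Q=64q^6$, and let $V$ consist of the vectors in $[0,1]^m$ with a common denominator at most $Q$. Then $|V|\le Q(Q+1)^m$, and we may take $\gamma=Q^{-2}$. Label the child indexed by $v$ with the least common denominator of $v$.

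Under (3.4) we have $E^\nu Y\in V$, and the child reached has radius $\exp(-O(\sqrt\nu\log\nu))$. Its label differs from $\nu$ only if a prime factor of $\nu$ divides all $m$ coordinates of $\nu E^\nu Y$. A given prime divides a sum of fair bits with probability at most $\frac12$, as one sees by conditioning on all bits but one. Given the $\beta$'s, the label is therefore wrong with probability at most $\nu2^{-m}$, where $m\ge(\nu/64)^{1/12}$. By the Borel–Cantelli lemma the label is eventually correct.

*Recording the histogram.* Refine each ball labelled $\nu$ once more. Let $Y$ be the vector of indicators that $U$ lies in the various $\nu$-cells. Take $\gamma=1/\nu$ and
$$V=\Big\{k/\nu\ \Big|\ k\in\{0,\dots,\nu\}^{2m(\nu)},\ \sum_jk_j\le2p\nu\Big\}.$$
Then
$$|V|\le\binom{\lfloor2p\nu\rfloor+2m(\nu)}{2m(\nu)}\le\big(e(1+\lambda)\big)^{2m(\nu)}.$$
The resulting children, labelled $(\nu,k)$, are the terminal balls. By the strong law, $E^\nu Y\in V$ eventually. The radius reached is at least $e^{-o(\nu)}(e(1+\lambda))^{-4m(\nu)/n}$. Since $4\log(e(1+\lambda))<10\log(1+\lambda)$, this proves (iii).

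Let $f^0$ be (3.2) with all the terms (3.5) subtracted. Each initial ball has finitely many descendants, which gives (ii) and smoothness off $0$. At any point at most one term (3.5) has a nonzero Hessian, and none does on a terminal ball. On an initial ball of radius $r$, the gradient of (3.2) has been changed by $O(r)=o(|x|)$. Thus $\nabla^2f^0(0,\xi)=I$, and (i) follows. □

## 4. Asymptotics of the Solution Set

We use the standing assumptions of [10], with the modulus of monotonicity made explicit. The empty set has diameter zero.

**Probabilistic Assumptions**

P.1 $g(x,\cdot)$ is measurable for each $x\in D$.

P.2 $|g(x,\xi)-g(x',\xi)|\le a(\xi)|x-x'|$ on $D$, where $a\in L^2(P)$.

P.3 $g(x,\cdot)\in L^2(P)$ for some $x\in D$.

**Analytical Assumptions**

A.1 $(Eg(x)-Eg(x'))\cdot(x-x')\ge\delta|x-x'|^2$ on $\operatorname{dom}N$, where $\delta>0$.

A.2 $N$ is maximal monotone.

Put $h(x,\xi)=(g(x,\xi)-Eg(x))/\delta$. This function has mean zero and Lipschitz modulus $\bar a=(a+Ea)/\delta$. Let
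$$\Gamma=\{(x,y)\in D\times\mathbb R^n\mid0\in Eg(x)+\delta y+N(x)\}.$$
Then $x\in S^\nu$ if and only if $(x,E^\nu h(x))\in\Gamma$. For any two points of $\Gamma$, A.1–2 give
$$|x-x'|^2\le-(y-y')\cdot(x-x'),\qquad\text{and so}\qquad|x-x'|\le|y-y'|.\tag{4.1}$$

**Theorem 4.1.** *Assume P.1–3 and A.1–2, and let $\Lambda\ge2$. The following bounds hold almost surely for all large $\nu$.*

*(a) If $\|a\|_2\le\Lambda\delta$, then $\operatorname{diam}S^\nu\le\exp\big(-\nu/(300n\Lambda^2)\big)$.*

*(b) If $\|a\|_\infty\le\Lambda\delta$, then $\operatorname{diam}S^\nu\le\exp\big(-10^{-8}\nu\log\Lambda/(n\Lambda^2)\big)$.*

**Proof.** (a) Let $\rho$ be the asserted bound. For $x\ne x'$ in $D$ put
$$\sigma_{x,x'}(\xi)=-\frac{(h(x,\xi)-h(x',\xi))\cdot(x-x')}{|x-x'|^2}.$$
This function has mean zero and is dominated by $\bar a$, where $E\bar a^2\le4\Lambda^2$. If $x,x'\in S^\nu$, then $E^\nu\sigma_{x,x'}\ge1$ by (4.1).

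Take a $(\rho/\nu)$-net of $D$ with $O((\nu/\rho)^n)$ points. If $|x-x'|>\rho$ and $z,z'$ are the nearest net points, then $|\sigma_{x,x'}-\sigma_{z,z'}|\le4\bar a/\nu$.

Let $M=32\Lambda^2$, so that $E[\bar a1_{\bar a>M}]\le\frac18$. By the strong law, eventually $E^\nu[\bar a1_{\bar a>M}]\le\frac14$ and $4E^\nu\bar a/\nu\le\frac18$. From then on, $\operatorname{diam}S^\nu>\rho$ implies
$$(E^\nu-E)\big[\sigma_{z,z'}1_{\bar a\le M}\big]\ge\tfrac12$$
for some pair of net points. By Bernstein's inequality, a given pair satisfies this with probability at most
$$\exp\Big(-\frac{\nu/4}{8\Lambda^2+2M/3}\Big)\le e^{-\nu/(120\Lambda^2)}.$$
There are $O(\nu^{2n}e^{\nu/(150\Lambda^2)})$ pairs, so the Borel–Cantelli lemma applies.

(b) After a null set is discarded, every $h(\cdot,\xi)$ is Lipschitz with modulus $L=2\Lambda$. Put $\varepsilon=1/(8L)$ and $\rho=\exp(-\kappa(\varepsilon)\nu/(3n))$. This $\rho$ is smaller than the asserted bound. Implied constants below may depend on $n$, $\Lambda$ and $D$.

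*Step 1: the first scale at which the noise is appreciable.* For a sample $\omega$, a point $z\in D$ and $r>0$, define
$$q(z,r)=\sup_{x'\in D}\frac{|E^\nu h(x')-E^\nu h(z)|}{\max(|x'-z|,r)}.$$
Then
$$q(z,r)\le2q(z,2r),\qquad|q(z,r)-q(z',r)|\le2L|z-z'|/r.\tag{4.2}$$
Also $q(z,R)\le\frac14$ for $R=4L\operatorname{diam}D$.

Suppose $x,x'\in S^\nu$ and $|x-x'|>\rho$. By (4.1), $q(x,r)>\frac14$ whenever $r<4|x-x'|$. Let $r$ be the largest number $R2^{-j}$, $j\ge0$, with $q(x,r)>\frac14$. Then
$$\rho\le r\le R,\qquad\tfrac14<q(x,r)\le\tfrac12.\tag{4.3}$$
Only $O(\nu)$ values of $r$ are possible. We fix one and construct certificates for it.

*Step 2: the certificates.* Let $Z$ be a maximal $r/(32L)$-separated subset of $D$. For $z\in Z$, the number $q(z,r)/L$ is the supremum of $E^\nu\sigma$ over the tests
$$\sigma(\xi)=\frac{u\cdot(h(x',\xi)-h(z,\xi))}{L\max(|x'-z|,r)},\qquad|u|=1,\ x'\in D.\tag{4.4}$$
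Moving $x'$ by a distance $d$ changes (4.4) by at most $2d/\max(|x'-z|,r)$. So $B(z,r)$ and each dyadic annulus around it contribute $O(1)$ elements to an $(\varepsilon/4)$-net of this class in the sup norm. The whole net has $O(\nu)$ elements.

Replace these elements by their conditional expectations on a sufficiently fine finite partition of $\Xi$. We obtain a set $\mathcal T_z$ of $O(\nu)$ finitely valued tests such that, after another null set is discarded, every sample satisfies
$$\Big|\max_{\sigma\in\mathcal T_z}E^\nu\sigma-q(z,r)/L\Big|\le\varepsilon/2.\tag{4.5}$$

Next put $\bar h(x,\xi)=h(x,\xi)-h(x^*,\xi)1_{|h(x^*,\xi)|>\nu}$. It has the same increments in $x$ as $h$ and is bounded by $O(\nu)$. Almost surely it agrees with $h$ on $\xi_1,\dots,\xi_\nu$ for all large $\nu$. Let $\varphi_z(\xi)$ be $\bar h(z,\xi)$ rounded to the lattice $(r/\sqrt n)\mathbb Z^n$. The rounding error is at most $r/2$.

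Take as certificates all $(\varphi_z,t,\mathcal T_z,\sigma)$, indexed by $(z,t,\sigma)$, such that $z\in Z$, $\sigma\in\mathcal T_z$, the point $t$ is a possible value of $\sum_i\varphi_z(\omega_i)$, and
$$|x-z|\le r\ \text{ and }\ |y-t/\nu|\le r\quad\text{for some }(x,y)\in\Gamma.\tag{4.6}$$
Their number is $O(\nu^{2n+1}\rho^{-2n})$, which is eventually less than $e^{\kappa(\varepsilon)\nu}$. They involve finitely many finitely valued functions, so they may be regarded as defined on a finite probability space.

Suppose that some $x\in S^\nu$ satisfies (4.3), and that $\bar h=h$ on the sample. Choose $z\in Z$ within $r/(32L)$ of $x$. By (4.2), $q(z,r)/L\in[1.5\varepsilon,4.5\varepsilon]$, so the maximum in (4.5) lies in $[\varepsilon,5\varepsilon]$. Also (4.6) holds with $y=E^\nu h(x)$ and $t=\sum_i\varphi_z(\xi_i)$. Hence the sample belongs to some $A_\alpha$.

*Step 3: bounded overlap.* Let an arbitrary sample $\omega$ lie in the sets $A'$ of both $(z,t,\sigma)$ and $(z',t',\sigma')$. By (4.5), $q(z,r)\le6.5\varepsilon L=\frac{13}{16}$. By (4.6) and (4.1),
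$$|z-z'|\le4r+|t-t'|/\nu\le5r+|E^\nu h(z)-E^\nu h(z')|\le5r+\tfrac{13}{16}\max(|z-z'|,r).$$
Thus $|z-z'|\le27r$, which leaves $O(1)$ choices of $z'$. Given $z'$, the sample determines $t'$, and there are $O(\nu)$ choices of $\sigma'$. The overlap is therefore at most $\nu^2$ for large $\nu$.

Theorem 2.2 now bounds the probability of $\bigcup_\alpha A_\alpha$ by $e^{-c'\nu}$. Sum over the $O(\nu)$ values of $r$ and apply the Borel–Cantelli lemma. □

The next theorem supplies matching examples. All of them have $N=0$, $Eg(x)=x$, $\delta=1$ and $x^*=0$, and satisfy P.1–3 on all of $\mathbb R^n$. Each $g(\cdot,\xi)$ is differentiable everywhere and $C^\infty$ off $0$, and $g(0,\xi)$ has nonsingular covariance. The limit distribution given by [10] is thus an ordinary nondegenerate normal law.

**Theorem 4.2.** *There are absolute constants $C,\Lambda_0$ such that, for every $n\ge1$, examples of the kind just described exist with the following properties.*

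*(a) $g=\nabla f$ with $0\preceq\nabla^2f(x,\xi)\preceq2I$ for all $x,\xi$. Almost surely, for all large $\nu$, the set $S^\nu=\operatorname{argmin}E^\nu f$ is a ball of radius at least $e^{-7\nu/n}$.*

*(b) Given $\Lambda\ge\Lambda_0$ and a nonempty compact $K\subset\mathbb R^n$, one can have $S^\nu=c_\nu+\rho_\nu K$ almost surely for all large $\nu$, with either*
$$\|a\|_2\le\Lambda,\qquad\rho_\nu\ge\exp\big(-C\nu/(n\Lambda^2)\big),\tag{4.7}$$
*or, in another example,*
$$\|a\|_\infty\le\Lambda,\qquad\rho_\nu\ge\exp\big(-C\nu\log\Lambda/(n\Lambda^2)\big).\tag{4.8}$$

*(c) Statement (b) also holds with $g=\nabla f$, if $S^\nu$ is replaced by the set of global minimizers of $E^\nu f$.*

**Proof.** We add smooth mean-zero terms to $f^0$, or to its gradient, inside the terminal balls of Proposition 3.1. In each case $g$ changes by $O(r)$ on a ball of radius $r$. By Proposition 3.1(ii), the stated smoothness is preserved.

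(a) Take $p=\lambda=1$, so that there are $2\nu$ cells. Consider a terminal ball $B(c,r)$ labelled $(\nu,k)$ with $\sum_jk_j=\nu$. At most half of the cells are occupied in $k$. Choose $\nu$ cells that include all the occupied ones. Let $s(\xi)=1$ if $U$ lies in a chosen cell, and $s(\xi)=-1$ otherwise. Then $Es=0$, while $E^\nu s=1$ for every sample with histogram $k$.

Fix a smooth $w:[0,\infty)\to[0,\infty)$ with $|w'|\le1$, such that $w(t)=t$ on $[0,1]$, $w(t)<t$ for $t>1$, and $w(t)=0$ for $t\ge4$. The function $\Psi(u)=\int_{|u|}^\infty w(t)\,dt$ is smooth, and $\|\nabla^2\Psi\|\le1$. On each ball as above, add to $f^0$ the term
$$s(\xi)\rho^2\Psi\big((x-c)/\rho\big),\qquad\rho=r/5.$$
The resulting $f$ has Hessian between $0$ and $2I$. On the terminal ball reached by the sample, $E^\nu\nabla f$ vanishes exactly on $B(c,\rho)$. By convexity there are no other minimizers. The bound on $\rho$ follows from (3.1), since $10\log2<7$.

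(b) After a translation and a dilation we may assume $0\in K\subset B(0,1)$. There is a smooth $\phi\ge0$ that vanishes exactly on $K$, equals $1$ for $|u|\ge2$, and has $C^2$ norm bounded by an absolute constant. To obtain it, take a radial cutoff that is $0$ on $B(0,1)$ and $1$ for $|u|\ge2$. Add a small multiple of a nonnegative smooth function whose zero set is $K\cup\{|u|\ge2\}$. Put
$$\psi(u)=(\phi(u)-1)u,\qquad\Psi(u)=\tfrac12(\phi(u)-1)|u|^2.$$
Let the absolute constant $C_0\ge1$ bound $\psi$, $\nabla\psi$, $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi$.

For a label $(\nu,k)$, put $\Delta=\nu^{-1}\sum_{j\le m(\nu)}|k_{2j-1}-k_{2j}|$. For the histogram of the actual sample, each difference $X=k_{2j-1}-k_{2j}$ has $EX^2=v:=p\nu/m(\nu)\to\lambda$ and $EX^4\le v+3v^2$. Hölder's inequality gives $E|X|\ge v/\sqrt{1+3v}$, so $\liminf E\Delta\ge p/(2\sqrt\lambda)$. Changing one observation changes $\Delta$ by at most $2/\nu$. By the bounded differences inequality, almost surely for large $\nu$,
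$$\Delta\ge1/A,\qquad A:=3\sqrt\lambda/p.\tag{4.9}$$

Consider a terminal ball $B(c,r)$ whose label satisfies (4.9). Let $s(\xi)$ equal $\operatorname{sign}(k_{2j-1}-k_{2j})/\Delta$ when $U$ lies in cell $2j-1$, the negative of this in cell $2j$, and zero when $U\ge p$. Then $Es=0$ and $|s|\le A1_{U<p}$, while $E^\nu s=1$ for samples with that label. Define $g$ by adding to $\nabla f^0$, on each such ball, the term
$$s(\xi)\,\rho\,\psi\big((x-c)/\rho\big),\qquad\rho=r/(8C_0A).\tag{4.10}$$
Then P.2 holds with $a=\frac32+C_0A1_{U<p}$.

On the ball $B(c,r)$ reached by the sample,
$$E^\nu g(x)=\phi\big((x-c)/\rho\big)(x-c),$$
and this vanishes exactly on $c+\rho K$.

There are no zeros elsewhere. Indeed $|E^\nu\nabla f^0(x)|\ge\frac12|x-c|$ for all $x$, by Proposition 3.1(i). On the support of the term (4.10) belonging to another ball $B(c',r')$ we have $|x-c|\ge r'/2$, whereas that term has size at most $r'/8$. Since the balls reached shrink to $0$, eventually $S^\nu=c+\rho K$.

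Let $\Lambda_0=6C_0$. The choice $\lambda=1$, $p=(6C_0/\Lambda)^2$ gives $\|a\|_2\le\frac32+\Lambda/2\le\Lambda$, and (3.1) yields (4.7). The choice $p=1$, $\lambda=(\Lambda/(6C_0))^2$ gives $\|a\|_\infty\le\Lambda$, and (3.1) yields (4.8).

(c) In place of (4.10), add $s(\xi)\rho^2\Psi((x-c)/\rho)$ to $f^0$. The same $a$ serves for $g=\nabla f$. On the ball reached,
$$E^\nu f(x)-E^\nu f^0(c)=\tfrac12\phi\big((x-c)/\rho\big)|x-c|^2.$$
Outside this ball the left side is positive. For $E^\nu f^0(x)-E^\nu f^0(c)\ge\frac14|x-c|^2$, which is at least $r'^2/16$ on the support of another added term, and that term has size at most $r'^2/64$. So the global minimizers form the set $c+\rho K$. □

**Corollary 4.3.** *For $j\in\{2,\infty\}$, let $\kappa_j(n,\Lambda)$ be the supremum of the $\kappa$ for which (1.2) holds in every problem on $\mathbb R^n$ satisfying P.1–3, A.1–2 and $\|a\|_j\le\Lambda\delta$. Then, up to absolute constant factors,*
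$$\kappa_2(n,\Lambda)\asymp\frac1{n\Lambda^2},\qquad\kappa_\infty(n,\Lambda)\asymp\frac{\log\Lambda}{n\Lambda^2}\qquad(n\ge1,\ \Lambda\ge2).$$
*The same holds if only unconstrained problems with $g=\nabla f$ are allowed.*

**Proof.** The lower bounds are Theorem 4.1. For the upper bounds use Theorem 4.2(c), with $K$ a ball, when $\Lambda\ge\Lambda_0$. Use Theorem 4.2(a) when $2\le\Lambda<\Lambda_0$. □

**Remark 4.4.** The Jacobians in Theorem 4.2 are continuous except at $x^*$, and this one exception is necessary. Suppose that almost every $g(\cdot,\xi)$ is differentiable near $x^*$, with Jacobian continuous at $x^*$. Let $a_r(\xi)$ be the Lipschitz modulus of $g(x,\xi)-\nabla g(x^*,\xi)x$ on $B(x^*,r)$. By dominated convergence, $Ea_r\to0$ as $r\downarrow0$. On that ball, $E^\nu g-Eg$ has Lipschitz modulus at most
$$\|(E^\nu-E)\nabla g(x^*)\|+E^\nu a_r+Ea_r,$$
which is eventually below $\delta$ if $r$ is small. By the uniform strong law and (4.1), $S^\nu$ eventually lies in the ball, and then (4.1) allows at most one solution. This is essentially the classical argument of [7].

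**Remark 4.5.** By Theorem 4.1, any two selections from $S^\nu$ almost surely differ by $o(\nu^{-k})$ for every $k$. The choice of selection therefore cannot affect a stochastic expansion of any polynomial order. The exponents in Corollary 4.3 are worst-case statements, and the examples attaining them use a discrete $g(x^*,\xi)$. We have not determined the best absolute constants.

## Appendix

**Proof of Proposition 2.1.** All integrals are with respect to $P$. Define a law $\mu_1$ on $\Xi^b$ as follows. Draw $\zeta$ from $P$. Let each coordinate, independently, equal $\zeta$ with probability $\frac12$ and be a fresh draw from $P$ otherwise. The marginals of $\mu_1$ are $P$. Put
$$\mu^{b,\eta}=(1-\eta)P^b+\eta\mu_1.$$
By the inequalities of Pinsker and Cauchy–Schwarz,
$$s|\tau|\le s\sqrt{2b\Theta}\le\sqrt{2\Theta}.\tag{A1}$$

If $\Theta\ge\frac1{20}$, take the product coupling. Its relative entropy is at most $\Theta-\log(1-\eta)\le\Theta+40\eta\Theta$. Since $s\tau/16\le\Theta$ by (A1), inequality (2.1) follows. From now on let $\Theta<\frac1{20}$.

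*The gain from coincidences.* Put $\bar f_j=\min(f_j,2)$ and $m_j=\int\bar f_j$. For $t\ge0$ and $\bar t=\min(t,2)$ one has
$$t\log t-t+1\ge\tfrac13\big[(\bar t-1)^2+t-\bar t\,\big].$$
Hence
$$\sum_j\int(\bar f_j-1)^2+\sum_j(1-m_j)\le3\Theta.\tag{A2}$$

Let $v_j=\frac12(\bar f_j+m_j)-1$. Then $v_j\ge-\frac34$, $\int v_j=m_j-1$, and $\int v_j^2\le\int(\bar f_j-1)^2$. For $y=\sum_j(v_j-2v_j^2)$, inequality (A2) gives
$$\int y\ge-6\Theta,\qquad\int\sigma y\ge\frac\tau2-6\Theta,\qquad\int y_+\ge\int\frac{1+\sigma}2\,y\ge\frac\tau4-6\Theta.$$

Now $\log(1+v)\ge v-2v^2$ for $v\ge-\frac34$, and
$$e^y\ge1+y+\tfrac12y_+^2\ge1+y+\tfrac s4y_+-\tfrac{s^2}{32}.$$
Writing $w=(2s\tau-s^2)/32$, we obtain
$$W:=E_{\mu_1}\prod_j\bar f_j(\omega_j)=\int\prod_j(1+v_j)\ge\int e^y\ge1+w-8\Theta.$$
By (A1), $|w|\le\frac1{16}$ and $2w^2\le\Theta/32+s^2/256$. In particular $W\ge\frac12$. Since $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$,
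$$\log W\ge w-8\Theta-2w^2-128\Theta^2\ge\frac{4s\tau-3s^2}{64}-15\Theta.\tag{A3}$$

*Restoring the marginals.* Let $\gamma_1$ have density $W^{-1}\prod_j\bar f_j(\omega_j)$ with respect to $\mu_1$. Its marginal densities $q_j$ satisfy $q_j\le2^bf_j$. Thus
$$f_j'=\frac{f_j-\eta q_j}{1-\eta}$$
is a probability density with $|f'_j-f_j|\le2^{b+1}\eta f_j$. Bounding relative entropy by the chi-square divergence gives $\int f'_j\log(f'_j/f_j)\le4^{b+1}\eta^2$.

The law $\gamma=\eta\gamma_1+(1-\eta)\bigotimes_jf'_jP$ has marginals $f_jP$. By joint convexity of relative entropy, and because $\bar f_j\le f_j$,
$$\begin{aligned}
H(\gamma|\mu^{b,\eta})&\le\eta\Big[\sum_j\int q_j\log f_j-\log W\Big]+(1-\eta)\sum_j\int f'_j\log f_j+b\,4^{b+1}\eta^2\\
&=\Theta-\eta\log W+b\,4^{b+1}\eta^2.
\end{aligned}$$
Inserting (A3) proves (2.1). □
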